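# A SHORT CONVERGENCE PROOF, UNDER CORRECTED HYPOTHESES, FOR A HOMOTOPY METHOD FOR GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Fan, Jiang and Li asserts that, for a smooth game satisfying convexity, regularity and coercivity assumptions, their homotopy path leads from almost every initial point to generalized Nash equilibria. We show that the theorem is false as stated: its assumptions admit games with no equilibrium. The published argument tacitly uses two further properties, one of the reference point in the coercivity assumption and one of the initial point. We make these into hypotheses and give a short proof of the entire conclusion. Neither hypothesis can be omitted, and both are automatic when each player's constraints involve only that player's variables. The proof writes the path as a level curve of an explicit map, and then needs one inequality and one normalization.

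*2020 Mathematics Subject Classification.* Primary: 90C33, 90C30; Secondary: 65H20, 91A10.

*Key words and phrases.* Generalized Nash equilibrium problem, homotopy method, Sard's theorem, counterexample.

## 1. Introduction

In many competitive situations, the decisions of one agent restrict the options of the others. The generalized Nash equilibrium problem (GNEP) models this by letting both the cost and the feasible set of each player depend on the rivals. Applications and algorithms are surveyed in [5]. Many algorithms work with the combined KKT conditions of the players. Examples are the interior-point method in [4] and the recent parametric active-set method for monotone games in [1].

Homotopy methods follow a curve from a known point to a solution. Their analysis by means of Sard's theorem goes back to Kellogg, Li and Yorke [9] and to Chow, Mallet-Paret and Yorke [2]. Interior versions were developed for nonconvex programs in [7] and for variational inequalities on unbounded sets in [14]. Xu, Dai and Yu [13] treated GNEPs on bounded sets. Fan, Jiang and Li [6] then perturbed the equality constraints, so that the initial point need not satisfy them, and allowed unbounded sets. Their main result, [6, Theorem 2.8], makes three assertions for almost every initial point:

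1. A smooth path exists.
2. Its limit points at parameter value zero give equilibria.
3. There is at least one such limit point.

The third assertion is false under the assumptions of [6], so the theorem cannot be proved as printed. We prove the first two assertions under the original assumptions, and the third under two additional hypotheses, (A) and (B). These supply what the proof in [6] uses without stating it. For uncoupled constraints they always hold, and we recover the original statement.

The proof is also simpler. The argument in [6] applies the parameterized Sard theorem to the full primal-dual system. It bounds the multipliers in four cases, using an auxiliary result on positive independence, and examines four possible ends of the curve. We eliminate the multipliers by the classical barrier and penalty formulas [8] and solve the remaining equation for the initial point. The path is then a level curve, as in [9], and the ordinary Sard theorem applies. One normalization bounds all the multipliers, and compactness replaces the analysis of the ends. Testing the equation against $x-z$ and normalizing unbounded multipliers are standard devices, both already used in [6].

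Section 2 contains the corrected theorem and its proof. Section 3 gives three counterexamples and a family of coupled games covered by the theorem. Section 4 concludes.

## 2. The equilibrium problem and the homotopy path

There are $N$ players. Player $i$ controls the block $x^i\in\mathbb R^{n_i}$ of $x=(x^{-i},x^i)\in\mathbb R^n$ and solves

$$
\min_{y^i}\ u_i(x^{-i},y^i)\quad\text{s.t.}\quad y^i\in X^i(x^{-i})=\{y^i: g^i(x^{-i},y^i)\le0,\ h^i(y^i)=0\}. \tag{1}
$$

We call $x$ an *equilibrium* if $x^i$ solves (1) for every $i$. Stack the constraints into maps $g=(g_1,\dots,g_m)$ and $h:\mathbb R^n\to\mathbb R^l$. The map $h$ is affine, so $h(x)=Ex-b$ with $E$ block diagonal. Put

$$
\tilde C=\{g\le0\},\qquad \tilde C^0=\{g<0\},\qquad C=\tilde C\cap\{h=0\},\qquad C^0=\tilde C^0\cap\{h=0\},
$$

$$
X(x)=\prod_{i=1}^N X^i(x^{-i}),\qquad I(x)=\{j:g_j(x)=0\},\qquad F(x)=\big(\nabla_{x^i}u_i(x)\big)_{i=1}^N .
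$$

If $g_j$ belongs to player $i$, let $a_j(x)\in\mathbb R^n$ have $\nabla_{x^i}g_j(x)$ in block $i$ and zeros elsewhere. The combined KKT system is

$$
F(x)+\sum_j\lambda_ja_j(x)+E^T\beta=0,\qquad \lambda_jg_j(x)=0\ \ (1\le j\le m),\qquad \lambda\ge0,\qquad x\in C. \tag{2}
$$

Choose $x^0\in\tilde C^0$ and $\lambda^0\in\mathbb R^m_{++}$, and set $c_j=-\lambda_j^0g_j(x^0)>0$. The homotopy of [6], in the unknowns $w=(x,\lambda,\beta)$ and $\mu$, is

$$
\begin{aligned}
(1-\mu)\Big(F(x)+\sum_j\lambda_ja_j(x)+E^T\beta\Big)+\mu(x-x^0)&=0,\\
\lambda_jg_j(x)+\mu c_j&=0\qquad(1\le j\le m),\\
h(x)-\mu\beta&=0.
\end{aligned} \tag{3}
$$

Let $S$ be its solution set in $\tilde C\times\mathbb R^m_+\times\mathbb R^l\times(0,1]$. At $\mu=1$ the only solution is $w^0=(x^0,\lambda^0,h(x^0))$. Accordingly, "almost every initial point" refers to Lebesgue measure on the pairs $(x^0,\lambda^0)\in\tilde C^0\times\mathbb R^m_{++}$.

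Besides the implicit function theorem, we use two classical facts.

**Lemma 2.1** (Sard [12]). *Let $\Phi$ be a $C^2$ map from an open subset of $\mathbb R^{p+1}$ to $\mathbb R^p$. Then almost every $y\in\mathbb R^p$ is a regular value, that is, $D\Phi$ is onto at every point of $\Phi^{-1}(y)$.*

**Lemma 2.2** (Classification of one-manifolds [10, Chapter 5]). *A connected one-dimensional manifold with exactly one boundary point is homeomorphic to $[0,\infty)$.*

The assumptions of [6] are the following. Smoothness is understood jointly in all variables, as the differentiations in [6] require.

**Assumption 1.**

- **(C1′)** The map $h$ is affine. Each $u_i$ and each component of $g^i$ is $C^3$, and is convex in $x^i$.
- **(C2′)** For every $x\in C$ and every $i$, the $x^i$-gradients of the equality constraints and active inequality constraints of player $i$ are linearly independent.
- **(C3′)** $C^0\neq\emptyset$.
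- **(C4′)** There is $z\in C$ such that $(x-z)^TF(x)>0$ for all $x\in\tilde C$ of sufficiently large norm.

The additional hypotheses are these.

**Assumption 2.**

- **(A)** The point $z$ in (C4′) can be chosen so that $z\in X(x)$ for all $x\in\tilde C$.
- **(B)** If $x\in\tilde C$ and $I(x)\ne\emptyset$, then no nontrivial nonnegative combination of the vectors $x-x^0$ and $a_j(x)$, $j\in I(x)$, is zero.

Hypothesis (A) is related to the requirement in [3] that all the sets $X(x)$ meet a fixed ball. Hypothesis (B) concerns the initial point $x^0$, and is a normal cone condition of the kind used in [7, 13]. Remark 2.7 locates both in the argument of [6].

If $g_j$ belongs to player $i$, convexity gives

$$
a_j(x)^T(x-y)\ge g_j(x)-g_j(x^{-i},y^i)\qquad(x,y\in\mathbb R^n). \tag{4}
$$

In particular,

$$
a_j(x)^T(x-y)\ge g_j(x)\quad\text{and}\quad E(x-y)=h(x)\qquad\text{for } y\in X(x). \tag{5}
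$$

**Lemma 2.3.** *Assume* (C1′). *For almost every initial point, $S$ is a one-dimensional $C^2$ manifold whose only boundary point is $(w^0,1)$.*

*Proof.* On $S$, the last two equations of (3) say that

$$
g(x)<0,\qquad \lambda_j=-\mu c_j/g_j(x),\qquad \beta=h(x)/\mu .
$$

The first equation then reads $P_c(x,\mu)=x^0$, where

$$
P_c(x,\mu)=x+\frac{1-\mu}{\mu}\Big(F(x)-\mu\sum_j\frac{c_j\,a_j(x)}{g_j(x)}+\frac{E^Th(x)}{\mu}\Big),\qquad (x,\mu)\in\tilde C^0\times(0,\infty).
$$

Thus $S$ is the graph of a $C^2$ map over $P_c^{-1}(x^0)\cap\{\mu\le1\}$.

Apply Lemma 2.1 to $(x,\mu,c)\mapsto(P_c(x,\mu),c)$, whose derivative is onto exactly when $DP_c$ is. For almost every $(x^0,c)$, the point $x^0$ is a regular value of $P_c$, so $P_c^{-1}(x^0)$ is a one-dimensional $C^2$ manifold. The same holds for almost every $(x^0,\lambda^0)$, because $(x^0,\lambda^0)\mapsto(x^0,c)$ is a diffeomorphism of $\tilde C^0\times\mathbb R^m_{++}$.

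Finally, $P_c(\cdot,1)$ is the identity. Hence the level set meets $\{\mu=1\}$ only at $(x^0,1)$, and near that point it is a graph over $\mu$. Restricting to $\mu\le1$ therefore creates exactly one boundary point. ∎

**Lemma 2.4.** *Under Assumptions 1 and 2, the set $S$ is bounded.*

*Proof.* We may discard the point $(w^0,1)$. With $t=\mu/(1-\mu)\ge\mu$, the first equation of (3) becomes

$$
F(x)+\sum_j\lambda_ja_j(x)+E^T\beta+t(x-x^0)=0. \tag{6}
$$

Take the inner product with $x-z$. By (A), (5) and the last two equations of (3),

$$
(x-z)^TF(x)+\frac{\|h(x)\|^2}{\mu}+t\,(x-z)^T(x-x^0)\le\mu\sum_jc_j. \tag{7}
$$

If $\|x\|$ is large, then $(x-z)^TF(x)>0$ and $(x-z)^T(x-x^0)>\sum_jc_j$, contrary to (7). So $x$ is bounded on $S$.

Suppose that $\|(\lambda,\beta)\|\to\infty$ along a sequence in $S$. Pass to a subsequence on which

$$
x\to\bar x\in\tilde C,\qquad \mu\to\bar\mu,\qquad \frac{(t,\lambda,\beta)}{\|(t,\lambda,\beta)\|}\to(\bar t,\bar\lambda,\bar\beta)\ne0 .
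$$

For $j\notin I(\bar x)$, the multiplier $\lambda_j=-\mu c_j/g_j(x)$ stays bounded, so $\bar\lambda_j=0$. Dividing (6) by $\|(t,\lambda,\beta)\|$ and passing to the limit gives

$$
\bar t(\bar x-x^0)+\sum_{j\in I(\bar x)}\bar\lambda_ja_j(\bar x)+E^T\bar\beta=0,\qquad \bar t\ge0,\quad\bar\lambda\ge0. \tag{8}
$$

If $\bar\mu>0$, then $\beta=h(x)/\mu$ stays bounded. Hence $\bar\beta=0$ and $\lambda$ is unbounded, which forces $I(\bar x)\ne\emptyset$. Now (8) contradicts (B).

If $\bar\mu=0$, then $t\to0$, so $\bar t=0$. Multiplying (7) by $\mu$ and passing to the limit gives $h(\bar x)=0$, so $\bar x\in C$. Now (8), read block by block, contradicts (C2′). ∎

**Theorem 2.5.** *Let Assumption 1 hold. Let $\Gamma$ be the connected component of $(w^0,1)$ in $S$, and let $T=\{w:(w,0)\in\overline\Gamma\}$ be its limit set at $\mu=0$. For almost every $(x^0,\lambda^0)\in\tilde C^0\times\mathbb R^m_{++}$, the following statements hold.*

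*(i) $\Gamma$ is a $C^2$ curve, parameterized by a homeomorphism $s\mapsto(w(s),\mu(s))$ from $[0,\infty)$, and it starts at $(w^0,1)$.*

*(ii) Every point of $T$ satisfies (2), and its $x$-component is an equilibrium.*

*(iii) If* (A) *and* (B) *also hold, then $\Gamma$ is bounded, $\mu(s)\to0$ as $s\to\infty$, and $T\ne\emptyset$.*

*Proof.* (i) This follows from Lemmas 2.2 and 2.3.

(ii) Let $(x,\lambda,\beta)\in T$. Letting $\mu\to0$ in (3) gives (2). By (2) and (5), every $y\in X(x)$ satisfies

$$
(y-x)^TF(x)=\sum_j\lambda_ja_j(x)^T(x-y)+\beta^TE(x-y)\ge\sum_j\lambda_jg_j(x)+\beta^Th(x)=0 .
$$

Since $x\in X(x)$, we may take $y=(x^{-i},y^i)$ with any $y^i\in X^i(x^{-i})$. This gives $(y^i-x^i)^T\nabla_{x^i}u_i(x)\ge0$, so $x^i$ solves (1) by convexity.

(iii) By Lemma 2.4, $S$ is bounded. For each $\varepsilon>0$, the closed set $S\cap\{\mu\ge\varepsilon\}$ is therefore compact. The component $\Gamma$ is closed in $S$, so $\{s:\mu(s)\ge\varepsilon\}$ is compact too. Thus $\mu(s)\to0$. The bounded function $w(s)$ has a cluster point as $s\to\infty$, and that point lies in $T$. ∎

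**Corollary 2.6.** *Let Assumption 1 hold, and let each $g^i$ depend only on $x^i$. Then all conclusions of Theorem 2.5 hold for almost every initial point, with no further hypothesis.*

*Proof.* Here $X(x)=C$ for all $x$, which gives (A). Moreover, every $x^0\in\tilde C^0$ satisfies

$$
g_j(x^{-i},x^{0,i})<0\quad\text{whenever } x\in\tilde C,\ j\in I(x)\text{ and } g_j\text{ belongs to player } i. \tag{9}
$$

Condition (9) implies (B), even for coupled constraints. Indeed, by (4), each vector listed in (B) then has positive inner product with $x-x^0\ne0$. ∎

**Remark 2.7.** The proof of [6, Lemma 2.5] uses (4) with $g_j(z)$ in place of $g_j(x^{-i},z^i)$. The first quantity is nonpositive because $z\in C$, but the second need not be. Hypothesis (A) supplies the missing sign.

Case (a) in the proof of [6, Lemma 2.7] takes $x^{0,i}$ to be strictly feasible against the rivals' strategies at a limit point. This is condition (9), which does not follow from $g(x^0)<0$. We need only its consequence (B).

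The proof of that lemma also applies (C2′) at a point of $\tilde C$ without checking that $h$ vanishes there. Inequality (7) closes this gap. If (C2′) is instead assumed on all of $\tilde C$, the check is unnecessary, and our proof needs (A) only for $x$ of sufficiently large norm.

## 3. Examples

The first three examples satisfy Assumption 1 and contradict [6, Theorem 2.8]. Each has two players, with scalar variables $x_1$ and $x_2$. Conditions (C1′) and (C2′) are immediate, since every constraint has derivative $\pm1$ in its owner's variable.

**Example 3.1** (Hypothesis (A) cannot be omitted).

$$
\min_{x_1}\ \tfrac12x_1^2\quad\text{s.t.}\quad 1+x_2-x_1\le0;\qquad\qquad \min_{x_2}\ \tfrac12(x_2-x_1)^2 .
$$

We have $(2,0)\in C^0$ and $F(x)=(x_1,x_2-x_1)$. Since

$$
x^TF(x)=x_1^2-x_1x_2+x_2^2\ge\tfrac12\|x\|^2
$$

and $F$ is linear, (C4′) holds for every $z\in C$. Hypothesis (B) holds for every $x^0\in\tilde C^0$: at a boundary point $x$, both $x-x^0$ and $a_1=(-1,0)$ have positive inner product with $(-1,1)$.

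The second player's best response is $x_2=x_1$, which violates the first player's constraint. So there is no equilibrium, and $T=\emptyset$ for every initial point.

**Example 3.2** (Hypothesis (B) cannot be omitted).

$$
\min_{x_1}\ -x_1\quad\text{s.t.}\quad x_2^2-x_1\le0;\qquad\qquad \min_{x_2}\ -x_2\quad\text{s.t.}\quad x_1^2-x_2\le0 .
$$

Here $\tilde C=C\subset[0,1]^2$ and $(\frac12,\frac12)\in C^0$. Condition (C4′) holds vacuously for every $z\in C$, and (A) holds with $z=(1,1)$. Each player's problem is unbounded below, whatever the rival does. Again there is no equilibrium, and $T=\emptyset$ for every initial point.

**Example 3.3** (Failure with a shared linear constraint, although equilibria exist).

$$
u_1=2x_1+\sqrt{1+x_1^2},\qquad u_2=-2x_2+\sqrt{1+x_2^2},\qquad g^1=g^2=x_2-x_1 .
$$

We have $(1,0)\in C^0$. Condition (C4′) holds with $z=0$, because

$$
x^TF(x)=2(x_1-x_2)+\sum_{i=1}^2\frac{x_i^2}{\sqrt{1+x_i^2}}>0\qquad\text{on }\tilde C\setminus\{0\}.
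$$

Both $F_1$ and $-F_2$ take values in $(1,3)$, so every point with $x_1=x_2$ is an equilibrium.

On $S$, the second equation of (3) gives $\lambda_1/\lambda_2=\lambda_1^0/\lambda_2^0$. The path can therefore approach only a normalized equilibrium, in the sense of Rosen [11], with this prescribed ratio. But (2) requires $\lambda_1=F_1<3$ and $\lambda_2=-F_2>1$. Hence $T=\emptyset$ on the open set of initial points with $\lambda_1^0>3\lambda_2^0$.

These failures do not depend on the absence of equality constraints. Give each player an extra variable $y_i$, absent from the costs and subject to $y_i=0$ and $y_i^2\le1$. Assumption 1 and the conclusions of all three examples are unchanged.

The last example shows that Assumption 2 allows coupled constraints and an unbounded, nonconvex set $C$, with no restriction on $x^0\in\tilde C^0$.

**Example 3.4.** Let the players control $(x_1,x_2)$ and $(x_3,x_4)$, with

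$$
g^1=x_1^2-x_3^2-1,\quad h^1=x_1+x_2-1;\qquad\quad g^2=x_3^2-x_1^2-1,\quad h^2=x_3+x_4-1 .
$$

Take any $C^3$ costs for which $F$ is strongly monotone. Then (C1′) holds, and $z=(0,1,0,1)\in C^0$ satisfies (C4′) and (A).

Since $g^1+g^2=-2$, at most one inequality is active at a point. By symmetry, suppose that it is $g^1$. Then $a_1(x)=(2x_1,0,0,0)\ne0$, which gives (C2′). A failure of (B) at $x$ would mean that $x^0=x+\tau a_1(x)$ for some $\tau\ge0$. This would give $g^1(x^0)\ge g^1(x)=0$, which is impossible. Thus all conclusions of Theorem 2.5 hold for almost every initial point.

## 4. Conclusion

The homotopy path of [6] is a graph over a level curve of an explicit map. Under the original assumptions, it exists for almost every initial point and its limit points at $\mu=0$ give equilibria, but there may be no such points. Under (A) and (B), inequality (7) and the limit relation (8) bound the path, and its limit set is nonempty. Both hypotheses are automatic for uncoupled constraints, and neither can be dropped in general.
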